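\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Universality of H\"usler-Reiss distributions\\ for extremal Markov fields in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold inference for the H\"usler-Reiss model rests on the fact that its extremal increments are Gaussian, with a mean equal to minus half the variance. We show that in the plane this structure arises without any Gaussian input. For smooth, uniformly convex and possibly asymmetric edge potentials, there is exactly one max-stable field on $\Z^2$ with standard Gumbel margins whose exponent measure is the corresponding nearest-neighbor Markov field. At distant sites, its extremal increments are close in total variation to those of a Brown-Resnick process with a logarithmic, geometrically anisotropic variogram. The pairwise joint exceedance probabilities of the two fields are asymptotically equivalent. Those of higher order, and the spectral densities, agree up to a product of single-site factors. The corresponding statements on the line are false. The results follow from an expansion of the cumulant generating function of the increments with a polynomially small error.
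\end{abstract}

\section{Introduction}

Single large observations carry information on the dependence structure of a max-stable field. If a field $X$ with standard exponential margins lies in its max-domain of attraction (MDA), then the differences $X(x)-X(x_0)$, given that $X(x_0)$ exceeds a growing threshold, converge in distribution to the \emph{extremal increments}. \citet{eng2015} found that these increments are Gaussian for the distributions of \citet{hue1989} and for Brown-Resnick processes \citep{bro1977,kab2009}. From this they obtained estimators that remain feasible at many sites. Their case for the model itself is that it arises from maxima of Gaussian data, and they end by suggesting that increments could also serve for other max-stable models. This raises the question whether Gaussian increments are a peculiarity of one parametric family, or whether a spatial field that is far from Gaussian can be expected to have them too.

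A natural structural assumption that involves no normality is the Markov property. The extremal increments of a Markov chain form a random walk \citep{smi1992}, and the same holds along the branches of a tree \citep{seg2020}. \citet{eng2020} defined the extremal Markov property on finite graphs, and \citet{hen2025} constructed H\"usler-Reiss models on every connected finite graph. On a chain, the Markov property gives no support to the H\"usler-Reiss model. The random walk obeys a central limit theorem, but its drift is not tied to its variance, and joint exceedance probabilities decay at an exponential rate that depends on the whole step distribution. On the square lattice, we are not aware of any earlier construction of a non-Gaussian stationary model.

\medskip

We prove that the plane behaves differently. Let the conditional law of one site given its four neighbors, during an extreme event, be specified by two uniformly convex potentials. We first show that this specification and the Gumbel margins determine a unique max-stable field. We then show that there are a number $\kappa>0$ and a matrix $A$ such that, at large distances, the field is described by the Brown-Resnick process with variogram
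\begin{align}\label{vario}
  \gamma(h)=\kappa\log(1+\|Ah\|),\qquad h\in\R^2.
\end{align}
The description covers the Gaussian law of the increments and the relation between their mean and variance. It also covers rare events, with control of the relative error. For instance, the extremal coefficient function satisfies
\[
  \frac{2-\theta(h)}{2-2\Phi(\sqrt{\gamma(h)}/2)}\to1,\qquad \|h\|\to\infty.
\]
A linear change of coordinates, which \citet{eng2015} introduce as a modeling device for wind data, is thus the only kind of anisotropy that survives at long range. The potentials need not be symmetric or close to quadratic.

\medskip

The proofs draw on the theory of random surfaces with convex gradient interaction. Smooth averages of such surfaces converge to the Gaussian free field \citep{nad1997,gia2001,mil2011}. For point values in the plane, \citet{bel2020} obtain the logarithmic Laplace transform to leading order, and \citet{wu2025} proves a local central limit theorem. The closest result is that of \citet{con2014}. For a restricted class of convex potentials, they bound the third derivative of the cumulant generating function of one height difference, uniformly in the distance. Ratios of exceedance probabilities require more, namely the term of constant order, at several sites and under an exponential weight of total mass one. We have not found such an expansion in the literature, and we derive it from classical estimates for parabolic equations. Several ideas in the derivation are borrowed. The coupling of surfaces through a common noise is due to \citet{fun1997}, and the use of the tilted dynamics as a corrector is due to \citet{arm2024}. Our Lemma~\ref{lem_tilt} is a version of the regularity theorem for the surface tension of \citet{arm2022}.

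Section~\ref{sec_models} introduces the models and states the existence and uniqueness theorem. Section~\ref{sec_univ} contains the expansion and its consequences for increments, spectral densities, joint exceedances and moving maxima representations. Section~\ref{sec_disc} discusses the scope of the results. All proofs are collected in the Appendix.

\section{Brown-Resnick processes and extremal Markov fields}\label{sec_models}

\subsection{Extremal increments}

By an \emph{exponent measure} we mean a measure $\mu$ on the real-valued fields $\ph\in\R^{\Z^2}$ such that
\[
  \mu(S+c)=e^{-c}\mu(S),\qquad \mu\{\ph(x)>0\}=1,
\]
for all measurable $S$, $c\in\R$ and $x\in\Z^2$. The pointwise maximum $\xi$ of a Poisson process with intensity $\mu$ is max-stable with standard Gumbel margins. Let $Y^{(z)}$ have the law of $\ph-\ph(z)$ under the restriction of $\mu$ to $\{\ph(z)>0\}$, and put $Y=Y^{(0)}$. These are the extremal increments of every field in the MDA of $\xi$ with standard exponential margins \citep{eng2015}. Homogeneity gives
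\begin{align}\label{palm}
  \mu=\int_\R \P(u+Y^{(z)}\in\cdot\,)\,e^{-u}\,du,\qquad
  \E\, g(Y^{(z)})=\E\big[e^{Y(z)}g\{Y-Y(z)\}\big].
\end{align}
Conversely, each real-valued field $Y$ with $Y(0)=0$ and $\E e^{Y(x)}=1$ for all $x$ defines an exponent measure in this way.

Throughout, $x_0,\dots,x_k$ are distinct sites and $r=\min_{i\ne j}\|x_i-x_j\|$ is their smallest Euclidean distance. We write $\Delta_j=Y^{(x_0)}(x_j)$ and $\Delta=(\Delta_1,\dots,\Delta_k)$. The cumulant generating function of $\Delta$ has the symmetric form
\begin{align}\label{cgf}
  K(q)=\log\E\exp\Big(\sum_{j=1}^k q_j\Delta_j\Big)
      =\log\E\exp\Big\{\sum_{j=0}^k q_jY(x_j)\Big\},\qquad \sum_{j=0}^kq_j=1.
\end{align}

\subsection{H\"usler-Reiss distributions}

The Brown-Resnick process with variogram $\gamma$ corresponds to $Y=W-\gamma/2$, where $W$ is centered Gaussian with $W(0)=0$ and $\Var\{W(x)-W(y)\}=\gamma(x-y)$. Its law at $x_0,\dots,x_k$ is the H\"usler-Reiss distribution $H_\Lambda$ with $\Lambda=(\gamma_{ij}/4)_{0\le i,j\le k}$, where $\gamma_{ij}=\gamma(x_i-x_j)$. The increments have the law
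\[
  \mathcal N(-\diag(\Sigma)/2,\Sigma),\qquad
  \Sigma=\tfrac12(\gamma_{i0}+\gamma_{j0}-\gamma_{ij})_{1\le i,j\le k}.
\]
We denote its density by $f_\Lambda$ and the exponent measure of $H_\Lambda$ by $\mu_\Lambda$. In this case \eqref{cgf} equals
\[
  K_\Lambda(q)=-\frac12\sum_{i<j}q_iq_j\gamma_{ij}.
\]
The extremal coefficient function $\theta$ of a stationary field is given by $2-\theta(h)=\mu\{\ph(0)>0,\ \ph(h)>0\}$. For the Brown-Resnick process it equals $2\Phi(\sqrt{\gamma(h)}/2)$, with $\Phi$ the standard normal distribution function. Note that \eqref{vario} is a valid variogram, because $\log(1+\sqrt s)$ is a Bernstein function.

\subsection{Extremal Markov fields}

Let $e_1,e_2$ be the unit vectors and $\nabla_i\ph(x)=\ph(x+e_i)-\ph(x)$. We fix potentials $V=(V_1,V_2)$ of class $C^2$ such that
\begin{align}\label{assump}
  0<c_-\le V_i''\le c_+<\infty,\qquad |V_i''(s)-V_i''(t)|\le C|s-t|^\beta,
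\end{align}
for some $\beta\in(0,1]$. The ratio $c_+/c_-$ is unrestricted. For a finite set $D\subset\Z^2$, let $H_D(\ph)$ be the sum of $V_i\{\nabla_i\ph(x)\}$ over all edges $\{x,x+e_i\}$ that meet $D$.

We call $\xi$ an \emph{extremal Markov field with potentials $V$} if, under $\mu$ and for every finite $D$, the conditional density of $\ph$ on $D$ given its values outside $D$ is proportional to $\exp\{-H_D(\ph)\}$. The conditioning is well defined, since the image of $\mu$ outside $D$ is $\sigma$-finite. Given an exceedance at any one site, $\ph$ is then an ordinary Markov random field, in line with the definition of \citet{eng2020}. No Markov property of $\xi$ itself is implied.

\begin{theo}\label{thm_unique}
Under \eqref{assump} there is exactly one extremal Markov field with potentials $V$. It is stationary.
\end{theo}

Neither stationarity nor a growth condition is assumed in the uniqueness statement. For $V_1(s)=V_2(s)=s^2/2$, the field is the Brown-Resnick process whose variogram is the effective resistance of the square lattice. Non-Gaussian examples are $V_i(s)=b_is^2+b_i'\log(1+e^{s-m_i})$ with $b_i,b_i'>0$ and $m_i\in\R$.

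\section{Universality}\label{sec_univ}

From now on, $\xi$, $\mu$, $Y$ and $K$ belong to the field in Theorem~\ref{thm_unique}. Our main result says that distant sites interact exactly as in a H\"usler-Reiss model. What remains of the non-Gaussian potentials is a sum of terms that involve one site each.

\begin{theo}\label{thm_main}
There are $\kappa\in[1/(\pi c_+),1/(\pi c_-)]$, a positive definite $2\times2$ matrix $A$, a function $M\in C^1(\R)$ with $M(0)=M(1/2)=M(1)=0$, and $\delta>0$, all depending only on $V$, with the following property. Let $\Lambda$ be formed from the variogram \eqref{vario}. For every $k\ge1$ and $Q\ge1$,
\begin{align}\label{expansion}
  K(q)=K_\Lambda(q)+\sum_{j=0}^kM(q_j)+O(r^{-\delta}),\qquad r\to\infty,
\end{align}
uniformly in the sites and in all $q$ with $\sum_jq_j=1$ and $\max_j|q_j|\le Q$. The first derivatives of the remainder with respect to $q_1,\dots,q_k$ are also $O(r^{-\delta})$.
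\end{theo}

An expansion of this type is known as mod-Gaussian convergence \citep{jac2011}. In the rest of the paper, $\gamma$, $\Lambda$ and $\Sigma$ are those of Theorem~\ref{thm_main}.

\begin{rem}
The theorem is false on the line. On $\Z$, the corresponding increments $Y(h)$, $h\ge0$, form a random walk whose step density is proportional to $\exp\{-V(s)+bs\}$, with $b$ determined by $\E e^{Y(1)}=1$. For the sites $0$ and $h$ we get $K(1-\tau,\tau)=h\log\E e^{\tau Y(1)}$. If this equals $-\tau(1-\tau)\gamma(h)/2+O(1)$ for some function $\gamma$, then the step has a quadratic cumulant generating function. So $V$ must be quadratic.
\end{rem}

\subsection{Extremal increments and spectral densities}

The vector $\Delta$ has a continuous density $f$, as the proof of the next theorem shows. For $y\in\R^k$ define $q(y)$ by
\[
  (q_1(y),\dots,q_k(y))^\top=\Sigma^{-1}\{y+\diag(\Sigma)/2\},\qquad
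  q_0(y)=1-\sum_{j=1}^kq_j(y).
\]

\begin{theo}\label{thm_dens}
Fix $k$ and $Q$. As $r\to\infty$, the following hold uniformly in the sites.
\begin{enumerate}
\item Uniformly in all $y$ with $\max_j|q_j(y)|\le Q$,
\[
  \frac{f(y)}{f_\Lambda(y)}=\exp\Big[\sum_{j=0}^kM\{q_j(y)\}+o(1)\Big].
\]
\item The total variation distance between the law of $\Delta$ and $\mathcal N(-\diag(\Sigma)/2,\Sigma)$ tends to zero. All moments of $\Sigma^{-1/2}\{\Delta+\diag(\Sigma)/2\}$ converge to those of a standard normal vector.
\end{enumerate}
\end{theo}

When all distances are comparable, the increments fluctuate on the scale $\sqrt{\log r}$, whereas part one reaches deviations of order $\log r$. The spectral density for the $L_1$-norm is $f(y)/(\omega_0^2\omega_1\cdots\omega_k)$ with $y_j=\log(\omega_j/\omega_0)$. Hence part one also gives its ratio to the H\"usler-Reiss spectral density of \citet{eng2015}.

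\begin{rem}
Evaluated at the law of $Y(h)$, the mean-based, variance-based and maximum likelihood estimators of \citet{eng2015} take the values
\[
  -\tfrac12\E Y(h),\qquad \tfrac14\Var Y(h),\qquad \tfrac12\big[\{1+\E Y(h)^2\}^{1/2}-1\big].
\]
By part two, each is asymptotically equivalent to $\gamma(h)/4$, although the model is misspecified. For the first one, differentiating \eqref{expansion} gives
\[
  -2\E Y(h)=\gamma(h)+2\{M'(1)-M'(0)\}+O(\|h\|^{-\delta}).
\]
The mean increments therefore identify $\kappa$, and they identify $A$ up to a scalar factor.
\end{rem}

\subsection{Joint exceedances and the extremal coefficient function}

Joint exceedances at distant sites are rare, so closeness in total variation says little about them. They are nevertheless governed by the same variogram.

\begin{theo}\label{thm_joint}
Fix $k$ and $b>1$. Let $q^*$ minimize $K_\Lambda$ over all probability vectors. As $r\to\infty$, uniformly in sites with $\max_{i,j}\|x_i-x_j\|\le r^b$ and in $z_0,\dots,z_k\in[-b,b]$,
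\[
  \frac{\mu\{\ph(x_j)>z_j\text{ for all }j\}}{\mu_\Lambda\{\ph(x_j)>z_j\text{ for all }j\}}
  =\exp\Big\{\sum_{j=0}^kM(q_j^*)+o(1)\Big\}.
\]
For $k=1$ the ratio tends to one. In particular, as $\|h\|\to\infty$,
\[
  2-\theta(h)\sim2-2\Phi\big(\sqrt{\gamma(h)}/2\big)
  \sim\Big(\frac{8}{\pi\kappa\log\|h\|}\Big)^{1/2}\|Ah\|^{-\kappa/8}.
\]
\end{theo}

If a fixed configuration is dilated, $q^*$ tends to the uniform vector. The ratio then converges to $\exp[(k+1)M\{1/(k+1)\}]$, whatever the shape of the configuration and whatever the thresholds.

\subsection{Strong dependence}

In the preceding results, dependence weakens as the sites move apart. All degrees of dependence are covered if neighboring sites are tied together more and more strongly, as in the triangular arrays of \citet{hue1989}.

\begin{cor}\label{cor_strong}
Let $\xi^\eps$ be the extremal Markov field with potentials $V_i(\cdot/\eps)$. For every $k$,
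\[
  \sup_{x_0,\dots,x_k}\ \sup_{z\in\R^{k+1}}
  \big|\P\{\xi^\eps(x_j)\le z_j\text{ for all }j\}-H_{\eps^2\Lambda}(z)\big|\to0,\qquad \eps\downarrow0.
\]
\end{cor}

\subsection{Mixed moving maxima}

A field is a mixed moving maximum if it can be written in law as $\max_i\{U_i+F_i(\cdot-S_i)\}$. Here $(U_i,S_i)$ is a Poisson process on $\R\times\Z^2$ with intensity $e^{-u}du$ times counting measure, and the $F_i$ are independent copies of a random shape $F$. Whether $\xi$ has this form is decided by $\kappa$ alone, apart from one critical value.

\begin{cor}\label{cor_m3}
If $\kappa>8$, then $Y(x)\to-\infty$ almost surely as $\|x\|\to\infty$, and $\xi$ is a mixed moving maximum. If $\kappa<8$, then $\xi$ is not a mixed moving maximum.
\end{cor}

By the bounds on $\kappa$, both cases occur among the multiples of any given $V$.

\section{Discussion}\label{sec_disc}

The H\"usler-Reiss model is usually justified by normality of the underlying data. The results above give a second justification, which uses only the Markov property, convexity and the dimension of space. An infinite-dimensional class of local models reduces at long range to one logarithmic variogram with four parameters, together with bounded single-site corrections. The argument also restricts the variogram: a fractal variogram $\|h/s\|^\alpha$ cannot describe the long-range behavior of any field in this class.

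The scope of the results is limited in several ways. Uniform convexity excludes potentials with linear growth, such as the one derived from the bivariate logistic model. Gaussian universality of random surfaces is also studied without convexity \citep{buc2026}, but our coupling argument needs \eqref{assump}. The energy $H_D$ contains no single-site term. In the Gaussian case, such a term appears when a quadratic form is added to the variogram. The exponent $\delta$ is not explicit, so the theorems do not say at which distances the approximation becomes accurate. Statements about data in the MDA refer to the limit in which the threshold grows before the distance does. Finally, Corollary~\ref{cor_m3} leaves the case $\kappa=8$ open.

\section*{Appendix}

\subsection*{Notation and known results}

We write $|x|$ for the maximum norm, $B_R(z)=\{x\in\Z^2:|x-z|\le R\}$ and $B_R=B_R(0)$. For a vector field $F=(F_1,F_2)$ let $\nabla^*F(x)=\sum_i\{F_i(x-e_i)-F_i(x)\}$, so that $\sum F\cdot\nabla g=\sum g\,\nabla^*F$. Sums without a range run over all sites. Expressions such as $aF$ and $V'(F)$ are meant componentwise. Constants $C,c>0$ may depend on $V$, $k$ and $Q$, but not on the sites or on the size $N$ of the torus below. The exponent $\delta\in(0,1)$ depends only on $V$ and is decreased finitely many times.

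Let $a_i(t,x)\in[c_-,c_+]$ be continuous in $t$. We call $w$ \emph{caloric} on $I\times B$ if $\partial_tw=-\nabla^*(a\nabla w)$ for $t\in I$ at each site of $B$ whose four neighbors lie in $B$. We use the following discrete forms of the estimates of Moser, Nash and Aronson. See \citet{del1999} and, for time-dependent coefficients, \citet[Appendix~B]{gia2001} and \citet{del2005}. The constants and $\alpha\in(0,1)$ depend only on $c_\pm$.
\begin{itemize}
\item[(H)] If $R\ge2$ and $w\ge0$ is caloric on $[0,4R^2]\times B_{2R}$, then $w\le Cw(4R^2,0)$ on $[R^2,2R^2]\times B_R$.
\item[(N)] If $R\ge1$ and $w$ is caloric on $S=[t-R^2,t]\times B_R(z)$, then
\[
  |w(t,x)-w(t,z)|\le C(|x-z|/R)^\alpha\osc_Sw,\qquad x\in B_R(z).
\]
\item[(A)] The fundamental solution on $\Z^2$ from $(s,x)$ to $(s+\tau,y)$ is at most
\[
  C(1+\tau)^{-1}\exp\{-c|x-y|/\sqrt{1+\tau}\}.
\]
\end{itemize}

Next, let $\mathcal E$ be a $C^2$ function on a Euclidean space whose Hessian is bounded and dominates a fixed positive definite matrix $L$. Under the density proportional to $e^{-\mathcal E}$, we have $\Var g\le\E(Dg\cdot L^{-1}Dg)$, and all marginal laws are log-concave \citep{bra1976}. For a two-sided Brownian motion $W$, the Langevin equation
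\[
  d\ph_t=-D\mathcal E(\ph_t)\,dt+\sqrt2\,dW_t
\]
has a stationary solution, the limit of solutions started in the remote past. This solution is reversible and has the above density at each time. It is a measurable function of the increments of $W$ that commutes with time shifts.

\subsection*{Measures on the torus}

We identify functions on $(\Z/N\Z)^2$ with periodic functions on $\Z^2$. For a function $q$ on the torus and $p\in\R^2$, define a probability measure on $\{\ph:\sum\ph=0\}$ by
\[
  \P_{q,p}(d\ph)\propto\exp\Big[-\sum_{x,i}V_i\{p_i+\nabla_i\ph(x)\}+\sum_xq(x)\ph(x)\Big]d\ph.
\]
Put $\P_q=\P_{q,0}$ and let $Z(q)$ be its normalizing constant. We write $1_x$ for the indicator of the site $x$, and identify a vector $(q_0,\dots,q_k)$ with $\sum_jq_j1_{x_j}$.

The Hessian of the energy dominates $c_-\nabla^*\nabla$, and the effective resistance of the torus grows logarithmically. The Brascamp-Lieb inequality thus gives, for all $q$, $p$ and all deterministic vector fields $g$,
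\begin{align}\label{BL}
  \Var\{\ph(x)-\ph(y)\}\le C\log(2+|x-y|),\qquad
  \Var\sum g\cdot V'(p+\nabla\ph)\le C\sum\|g\|^2.
\end{align}
Since the first bound holds for every $q$, it bounds the second derivative of the cumulant generating function everywhere. So $\ph(x)-\ph(y)$ is sub-Gaussian about its mean, with the same variance bound. For $q=0$ the mean vanishes by translation invariance.

\begin{proof}[Proof of Theorem \ref{thm_unique}]
It suffices to impose the Markov property on finite sets $D\ni0$. Take $z\notin D$. By the first identity in \eqref{palm}, $\mu$ has the required conditional density on $D$ if and only if $Y^{(z)}$ does. By the second, this is equivalent to the following property of $Y$.
\begin{itemize}
\item[(G)] Given the values of $Y-Y(z)$ outside $D$, its values on $D$ have a density proportional to $\exp\{-H_D(\ph)+\ph(0)\}$.
\end{itemize}

\emph{Existence.} Translation invariance gives $\E_{1_0}e^{\ph(x)-\ph(0)}=Z(1_x)/Z(1_0)=1$. By Jensen's inequality and the sub-Gaussian bound, the mean of $\ph(x)-\ph(0)$ lies in $[-C\log(2+|x|),0]$. Hence
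\begin{align}\label{mgf}
  \log\E_{1_0}e^{s\{\ph(x)-\ph(0)\}}\le C(1+s^2)\log(2+|x|),\qquad s\in\R.
\end{align}
So the laws of $\ph-\ph(0)$ under $\P_{1_0}$ are tight as $N\to\infty$. Every limit point $Y'$ satisfies \eqref{mgf} and $\E e^{Y'(x)}=1$. On the torus, (G) holds with the additional factor $\exp(-N^{-2}\sum_D\ph)$. These kernels converge in total variation to the one in (G), locally uniformly in the boundary values, and they are continuous in those values. Therefore $Y'$ satisfies (G).

\emph{Uniqueness.} Let $Y$ be any field with $Y(0)=0$, $\E e^{Y(x)}=1$ and (G), taken independent of $Y'$. Let $D=B_{2R}$, with outer boundary $\partial D$, and put $S=\max_{\partial D}Y$ and $S'=\min_{\partial D}Y'$. Markov's inequality for $e^{Y(x)}$ and $e^{-Y'(x)}$ shows that
\[
  \P(S\le C\log R,\ -S'\le C\log R)\to1,\qquad R\to\infty.
\]
Condition on the boundary values of $Y-S$ and of $Y'-S'$. The former are nonpositive and the latter nonnegative. Let $\ph_t$ and $\ph_t'$ be the stationary Langevin solutions on $D$ for the energy $H_D(\ph)-\ph(0)$ with these boundary values, driven by the same Brownian motion. By (G), at each time they have the unconditional laws of $Y-S$ and $Y'-S'$ on $D$.

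The difference $w=\ph'-\ph$ solves $\partial_tw=-\nabla^*(a\nabla w)$ on $D$, where $a=\int_0^1V''(\nabla\ph+s\nabla w)\,ds$. It is nonnegative on $\partial D$. The $\ell^2$-norm of its negative part therefore decays exponentially, and stationarity forces $w\ge0$. Moreover $w(4R^2,0)\le C\log R$ with probability tending to one. On that event, (H) and (N) give
\[
  |w(2R^2,x)-w(2R^2,0)|\le C(|x|/R)^\alpha\log R,\qquad x\in B_R.
\]
Letting $R\to\infty$ shows that $Y$ and $Y'$ have the same finite-dimensional laws. A translate of an extremal Markov field is again one, so the field is stationary.
\end{proof}

The proof shows that the torus laws converge to that of $Y$. Hence the finite-dimensional laws of $Y$ are log-concave and, by \eqref{mgf},
\begin{align}\label{Klimit}
  K(q)=\lim_{N\to\infty}\log\{Z(q)/Z(1_{x_0})\},\qquad \sum_jq_j=1.
\end{align}

\subsection*{Four lemmas}

The gradient of $\log Z(q)$ is the mean of $\ph$ under $\P_q$. We will show that, away from the sites, this mean approximately solves a linear equation with constant coefficients.

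Let $\ph^{q,p}$ be the stationary Langevin solution for $\P_{q,p}$. All these solutions are driven by one Brownian motion. We abbreviate $\ph^q=\ph^{q,0}$, $\ph=\ph^{0,0}$ and $a^\circ=V''(\nabla\ph)$. A difference $w=\ph^{q',p}-\ph^{q}$ is differentiable in time and satisfies
\begin{align}\label{diff}
  \partial_tw=-\nabla^*\{a(p+\nabla w)\}+(q'-q)-N^{-2}\sum(q'-q),
\end{align}
where $a=\int_0^1V''\{\nabla\ph^q+s(p+\nabla w)\}\,ds\in[c_-,c_+]^2$. We repeatedly use that the time derivative of a stationary process has mean zero. All variables involved have moments of every order.

\begin{lem}\label{lem_cacc}
Let $R\ge4$, let $w$ be caloric on $[t_0-R^2,t_0]\times B_{2R}(z)$, and let $\Omega$ be the supremum over these times of $\osc_{B_{2R}(z)}w(t,\cdot)$. Then
\[
  \int_{t_0-R^2}^{t_0}\sum_{B_R(z)}\|\nabla w\|^2\,dt\le CR^2\Omega^2,\qquad
  \|\nabla w(t_0,z)\|\le CR^{-\alpha}\Omega.
\]
\end{lem}

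\begin{proof}
Take $0\le\zeta\le1$ with $\zeta=1$ on $B_{R+1}(z)$, $\zeta=0$ outside $B_{2R-1}(z)$ and $\|\nabla\zeta\|\le C/R$. Let $g=w-\sum\zeta^2w/\sum\zeta^2$, so that $|g|\le\Omega$ on $B_{2R}(z)$. On an edge $\{x,y\}$,
\[
  (\zeta_y^2g_y-\zeta_x^2g_x)(g_y-g_x)=(\zeta_yg_y-\zeta_xg_x)^2-g_xg_y(\zeta_y-\zeta_x)^2.
\]
Since $\sum\zeta^2g=0$, it follows that
\[
  \frac12\frac{d}{dt}\sum\zeta^2g^2=-\sum\nabla(\zeta^2g)\cdot a\nabla g
  \le-c_-\sum\|\nabla(\zeta g)\|^2+C\Omega^2.
\]
Integration in time gives the first bound.

Now choose probability weights $\omega$ supported in $B_{R-1}(z)$ with $\|\nabla\omega\|\le CR^{-3}$. Then
\begin{align}\label{meandrift}
  \Big|\frac{d}{dt}\sum\omega w\Big|=\Big|\sum\nabla\omega\cdot a\nabla w\Big|
  \le CR^{-2}\Big(\sum_{B_R(z)}\|\nabla w\|^2\Big)^{1/2}.
\end{align}
By the first bound, $\sum\omega w$ varies by at most $C\Omega$ over the time interval. So the oscillation of $w$ in space and time is at most $C\Omega$, and (N) gives the second bound.
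\end{proof}

For a set $\mathcal X$ of sites put $d(y)=\max\{1,\dist(y,\mathcal X)\}$. The distance is taken in the maximum norm, and modulo $N$ while we work on the torus.

\begin{lem}\label{lem_source}
Let $q'-q$ be supported in $\mathcal X$ and put $w=\ph^{q'}-\ph^q$. Almost surely, for all $t$ and all $y,y'$ with $|y'-y|\le\max\{1,d(y)/2\}$,
\[
  |w(t,y')-w(t,y)|\le C\{|y'-y|/d(y)\}^\alpha\sum|q'-q|.
\]
\end{lem}

\begin{proof}
Let $\Gamma_{s,t}(x,y)$ be the fundamental solution on the torus for the coefficients in \eqref{diff}, and put $\tau=t-s$. It is doubly stochastic. Periodizing (A) gives
\[
  \Gamma_{s,t}(x,y)\le C/(1+\tau+|x-y|^2),\qquad\tau\le N^2.
\]
For $\tau\ge N^2$ we have $|\Gamma_{s,t}(x,y)-N^{-2}|\le CN^{-2}e^{-c\tau/N^2}$. This follows by using the previous bound on the first and the last $N^2/3$ units of time, and the Poincar\'e inequality in between. By Duhamel's formula and stationarity,
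\[
  w(t,y')-w(t,y)=\sum_x(q'-q)(x)\int_{-\infty}^t\{\Gamma_{s,t}(x,y')-\Gamma_{s,t}(x,y)\}\,ds.
\]

Write $d=d(y)$ and $\varrho=|y'-y|\ge1$. If $d\le4$, the range $\tau\le16$ contributes at most $16$ to the integral. If $d>4$ and $\tau\le d^2$, extend $\Gamma_{s,\cdot}(x,\cdot)$ by zero to times before $s$. It is then caloric and at most $Cd^{-2}$ on $[t-d^2/4,t]\times B_{d/2}(y)$. By (N), the integrand is at most $Cd^{-2}(\varrho/d)^\alpha$ in absolute value.

For all larger $\tau$, apply (N) with $R=\min(\sqrt\tau,N)/2$. This bounds the integrand by $C\tau^{-1}(\varrho/\sqrt\tau)^\alpha$ for $\tau\le N^2$, and by $CN^{-2}e^{-c\tau/N^2}(\varrho/N)^\alpha$ for $\tau\ge N^2$. Each range contributes at most $C(\varrho/d)^\alpha$.
\end{proof}

For a unit vector $v\in\R^2$ and $0<\eps\le1/4$, let $\chi=(\ph^{0,\eps v}-\ph)/\eps$. With the coefficients $a$ from \eqref{diff}, it satisfies
\begin{align}\label{flux}
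  \partial_t\chi=-\nabla^*F,\qquad
  F=a(v+\nabla\chi)=\eps^{-1}\{V'(\eps v+\nabla\ph^{0,\eps v})-V'(\nabla\ph)\}.
\end{align}
We also need a version that runs backward in time. The path of $\ph$ determines the Brownian increments, so $\chi$, $a$ and $F$ are functions of this path. Apply these functions to the reversed path, which has the same law, and reverse the result. This gives $\chi^*$, $a^*$ and $F^*$ with
\[
  \partial_t\chi^*=\nabla^*F^*,\qquad F^*=a^*(v+\nabla\chi^*).
\]
They are jointly stationary with all forward processes. At a fixed time, $(\ph,\chi^*,a^*,F^*)$ has the law of $(\ph,\chi,a,F)$. The joint law of all these fields is invariant under translations of the torus.

\begin{lem}\label{lem_tilt}
There is a symmetric matrix $\bar a_N$ with eigenvalues in $[c_-,c_+]$ such that, for all $v$ and $\eps$,
\[
  \E\|v+\nabla\chi\|^2\le C,\qquad
  \E\|(a-a^\circ)(v+\nabla\chi)\|^2\le C\eps^{2\delta},\qquad
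  \|\E F-\bar a_Nv\|\le C\eps^\delta.
\]
\end{lem}

\begin{proof}
Stationarity of $\sum\chi^2$ gives $\E\nabla\chi\cdot F=0$, that is,
\[
  \E\,v\cdot a(v+\nabla\chi)=\E\,(v+\nabla\chi)\cdot a(v+\nabla\chi).
\]
This number equals $v\cdot\E F$. It is at most $c_+$ by the Cauchy-Schwarz inequality, and at least $c_-$ because $\E\nabla\chi=0$. The first bound follows.

The function $\psi(t,x)=\eps\{v\cdot x+\chi(t,x)\}$ is caloric on all of $\Z^2$. We apply Lemma~\ref{lem_cacc} to it with $R=1/\eps$, $z=0$ and $t_0=R^2$. For $x\in B_{2R}$ let $g(t)=\psi(t,x)-\psi(t,0)$. For every $\nu\ge2$, the sub-Gaussian bounds give $\E|g(t)|^\nu\le C_\nu(\log R)^{\nu/2}$ and $\E|g'(t)|^\nu\le C_\nu$. We have
\[
  \sup_{0\le t\le R^2}|g(t)|^\nu\le|g(0)|^\nu+\nu\int_0^{R^2}|g|^{\nu-1}|g'|\,dt.
\]
Summing over $x$ yields $\E\Omega^\nu\le C_\nu R^5$, and so $\E\|\nabla\psi\|^\nu\le C_\nu\eps^{\alpha\nu-5}$. By \eqref{assump}, $\|a-a^\circ\|\le C\min(1,\|\nabla\psi\|^\beta)$. Splitting according to whether $\|\nabla\psi\|\le\eps^{\alpha/2}$, we obtain
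\[
  \E\|(a-a^\circ)(v+\nabla\chi)\|^2\le C\eps^{\alpha\beta}+C_\nu\,\eps^{-2-(\nu-2)\alpha/2}\,\eps^{\alpha\nu-5}.
\]
For large $\nu$ this is the second bound.

Write $\bar F(\eps,v)=\E F$. Let $\chi$ belong to $(\eps,v)$ and let $\chi^*$ belong to another pair $(\eps',v')$. Stationarity of $\sum\chi\chi^*$ gives $\E\nabla\chi^*\cdot F=\E\nabla\chi\cdot F^*$. Therefore
\[
  v'\cdot\bar F(\eps,v)-v\cdot\bar F(\eps',v')=\E\,(v'+\nabla\chi^*)\cdot(a-a^*)(v+\nabla\chi).
\]
Write $a-a^*=(a-a^\circ)-(a^*-a^\circ)$. By the first two bounds, the right-hand side is $O(\eps^\delta+\eps'^\delta)$. Hence $\bar F(\eps,v)$ converges at the rate $\eps^\delta$ to a limit $\bar F(v)$, and $v'\cdot\bar F(v)=v\cdot\bar F(v')$. The last identity shows that $\bar F(v)=\bar a_Nv$ for a symmetric matrix $\bar a_N$. The bounds on $v\cdot\E F$ locate its eigenvalues.
\end{proof}

From now on let $\mathcal X=\{x_0,\dots,x_k\}$ and $\max_j|q_j|\le Q$, with no condition on the sum of the $q_j$. Define
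\[
  u_q=\E\ph^q,\qquad J_q=\E V'(\nabla\ph^q)-\E V'(\nabla\ph).
\]
For $w=\ph^q-\ph$ we have $u_q=\E w$ and $J_q=\E\,a\nabla w$. Equation \eqref{diff} and Lemma~\ref{lem_source} give
\begin{align}\label{pointwise}
  \nabla^*J_q=q-N^{-2}\sum q,\qquad \|\nabla u_q\|+\|J_q\|\le Cd^{-\alpha}.
\end{align}
Suppose that $R\ge4$ and $d(z)\ge4R$. On $B_{2R}(z)$, the function $w$ is caloric up to a linear function of time. Its spatial oscillation there is at most $C$, by Lemma~\ref{lem_source}. So Lemma~\ref{lem_cacc} and stationarity give
\begin{align}\label{energy}
  \sum_{B_R(z)}\big(\E\|\nabla w\|^2+\|\nabla u_q\|^2+\|J_q\|^2\big)\le C.
\end{align}
The next lemma is the central step. Its proof follows the method of oscillating test functions from homogenization theory.

\begin{lem}\label{lem_response}
Let $R\ge4$ and $d(z)\ge8R$. Let $\eta$ be supported in $B_R(z)$, with $|\eta|\le R^{-1}$, $|\nabla_i\eta|\le R^{-2}$ and $|\nabla_i\nabla_j\eta|\le R^{-3}$. Then
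\[
  \Big\|\sum\eta\,(J_q-\bar a_N\nabla u_q)\Big\|\le CR^{-\delta}.
\]
\end{lem}

\begin{proof}
Let $a$ be the coefficients of $w=\ph^q-\ph$, and let $\chi^*$ belong to $(\eps,v)$. With the weights $\omega$ from the proof of Lemma~\ref{lem_cacc}, put
\[
  \tilde w=w-\sum\omega w,\qquad\tilde\chi=\chi^*-\sum\omega\chi^*,\qquad
  \varrho=\eps^{-1}R^{-1}\sqrt{\log R}.
\]
By Lemma~\ref{lem_source}, \eqref{assump}, \eqref{BL} and \eqref{energy}, we have on $B=B_{2R}(z)$
\begin{align}\label{local}
  |\tilde w|\le C,\quad \|a-a^\circ\|\le CR^{-\alpha\beta},\quad
  \E\tilde\chi^2\le C\eps^{-2}\log R,\quad \E\sum_B\|\nabla w\|^2\le C.
\end{align}
On $B$ the equations read
\[
  \partial_t\tilde w=-\nabla^*(a\nabla w)+S_1,\qquad\partial_t\tilde\chi=\nabla^*F^*-S_2,
\]
where $S_1=\sum\nabla\omega\cdot a\nabla w$ and $S_2=\sum\nabla\omega\cdot F^*$. The bound in \eqref{meandrift} gives $\E S_1^2\le CR^{-4}$. The variable $S_2$ is centered, so \eqref{BL} and \eqref{flux} give $\E S_2^2\le C\eps^{-2}R^{-4}$. Since $\sum|\eta|\le CR$, stationarity of $\sum\eta\tilde w\tilde\chi$ yields
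\[
  \E\sum\nabla(\eta\tilde w)\cdot F^*-\E\sum\nabla(\eta\tilde\chi)\cdot a\nabla w=O(\varrho).
\]

We expand both gradients by the rule $\nabla_i(\eta g)=\eta\nabla_ig+g(\cdot+e_i)\nabla_i\eta$. The term containing $\tilde\chi\nabla\eta$ is $O(\varrho)$ by \eqref{local}. With $h_i=\tilde w(\cdot+e_i)\nabla_i\eta$, what remains is
\begin{align}\label{three}
  v\cdot\sum\eta J_q+\E\sum\eta\,\nabla w\cdot(a^*-a)(v+\nabla\chi^*)+\E\sum h\cdot F^*=O(\varrho).
\end{align}
By \eqref{local} and Lemma~\ref{lem_tilt}, the second term is $O(\eps^\delta+R^{-\alpha\beta})$.

In the third term we replace $F^*$ by its mean $\bar F$. Let $g_n$ be an orthonormal basis of eigenfunctions of $\nabla^*\nabla$ on $B$ with zero boundary values, and let $\lambda_n$ be the eigenvalues. Then $\sum_n\lambda_n^{-1}\le CR^2\log R$. By \eqref{BL} and \eqref{flux}, $\E\langle F_i^*-\bar F_i,g_n\rangle^2\le C\eps^{-2}$. The function $h_i$ is supported in $B$, and \eqref{local} gives $\E\sum\|\nabla h_i\|^2\le CR^{-4}$. Consequently,
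\[
  \E\Big|\sum h_i(F_i^*-\bar F_i)\Big|
  \le\Big(\E\sum\|\nabla h_i\|^2\Big)^{1/2}
     \Big(\sum_n\lambda_n^{-1}\E\langle F_i^*-\bar F_i,g_n\rangle^2\Big)^{1/2}\le C\varrho.
\]
Summation by parts gives $\E\sum h\cdot\bar F=-\bar F\cdot\sum\eta\nabla u_q$. Here $\sum\eta\nabla u_q=O(1)$ by \eqref{energy}, and $\bar F=\bar a_Nv+O(\eps^\delta)$. So \eqref{three} becomes
\[
  v\cdot\sum\eta\,(J_q-\bar a_N\nabla u_q)=O(\varrho+\eps^\delta+R^{-\alpha\beta}).
\]
Choose $\eps=R^{-1/2}/2$ and $v=e_1,e_2$.
\end{proof}

\subsection*{Proofs of the results in Section \ref{sec_univ}}

\begin{proof}[Proof of Theorem \ref{thm_main}]
By Lemma~\ref{lem_source}, $\nabla u_q$ and $J_q$ are Lipschitz in $q$, uniformly in $N$. There are only countably many finite supports. We can thus choose one subsequence $N\to\infty$ along which $\bar a_N\to\bar a$, and along which $u_q-u_q(0)$ and $J_q$ converge pointwise for every finitely supported $q$. We keep the names $u_q$ and $J_q$ for the limits. They satisfy $\nabla^*J_q=q$ on $\Z^2$ and inherit the bounds in \eqref{pointwise}, \eqref{energy} and Lemmas~\ref{lem_source} and~\ref{lem_response}. Extend $u_q$ to $\R^2$ by bilinear interpolation, and put $\mathcal L=-\operatorname{div}(\bar aD)$.

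\emph{Step 1: an approximate equation.} Let $\ell\ge1$, and let $g\in C^3(\R^2)$ have compact support, with $\|D^\nu g\|\le C(\ell+d)^{-\nu}$ for $\nu=1,2,3$. We claim that
\begin{align}\label{weak}
  \int u_q\,\mathcal Lg\,dx=\sum_jq_jg(x_j)+O(\ell^{-\delta}).
\end{align}
By \eqref{pointwise} and \eqref{energy}, the sum of $\|\nabla u_q\|+\|J_q\|$ over a shell $\{R\le d<2R\}$ is at most $CR$. The sum of $R(\ell+R)^{-2}$ over dyadic $R$ is $O(1/\ell)$. Taylor's formula therefore gives
\[
  \sum_jq_jg(x_j)=\sum\nabla g\cdot J_q=\sum Dg\cdot J_q+O(1/\ell).
\]
The $i$-th partial derivative of the interpolation is the convolution of $\nabla_iu_q$ with a compactly supported probability density. In the same way, then,
\[
  \int u_q\,\mathcal Lg\,dx=\int Dg\cdot\bar aDu_q\,dx=\sum Dg\cdot\bar a\nabla u_q+O(1/\ell).
\]

Take a smooth Whitney partition of unity $1=\zeta_0+\sum_{n\ge1}\zeta_n$ adapted to $\mathcal X$. The function $\zeta_0$ is supported in $\{d\le C\}$. Each other $\zeta_n$ is supported in a box with center $z_n$ and radius $R_n\ge4$, where $8R_n\le d(z_n)\le CR_n$, and $\|D^\nu\zeta_n\|\le CR_n^{-\nu}$. Each dyadic range contains at most $C$ of the radii. In $\sum Dg\cdot(J_q-\bar a\nabla u_q)$, the piece $\zeta_0$ contributes $O(1/\ell)$. By Lemma~\ref{lem_response}, applied to multiples of $\zeta_nD_ig$, the piece $\zeta_n$ contributes at most $CR_n^{1-\delta}/(\ell+R_n)$. These bounds sum to $O(\ell^{-\delta})$, which proves \eqref{weak}.

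\emph{Step 2: local averages.} The fundamental solution of $\mathcal L$ is
\[
  G(x)=-\frac\kappa2\log\|\bar a^{-1/2}x\|,\qquad\kappa=\frac1{\pi\sqrt{\det\bar a}}.
\]
The bounds on $\kappa$ follow from those on $\bar a$. Let $G_1$ be a smooth even function that equals $G$ for $\|x\|\ge1$, and put $G_\ell(x)=G_1(x/\ell)-(\kappa/2)\log\ell$. Then $G_\ell=G$ for $\|x\|\ge\ell$, and $\|D^\nu G_\ell(x)\|\le C(\ell+\|x\|)^{-\nu}$ for $\nu=1,2,3$. The function $\mathcal LG_\ell$ is supported in $\{\|x\|\le\ell\}$, has integral one, and is bounded in $L^1$. Define
\[
  \langle u\rangle_\ell(x)=\int u(x+y)\,\mathcal LG_\ell(y)\,dy.
\]

We apply \eqref{weak} to $g=G_\ell(\cdot-x_j)-G_\ell(\cdot-x_0)$, cut off smoothly at a large radius $L$. For fixed sites, $D^\nu g(x)=O(\|x\|^{-1-\nu})$ at infinity for $0\le\nu\le3$. So the cutoff preserves the required bounds once $L$ is large. It changes $\mathcal Lg$ by $O(L^{-3})$ on a set of area $O(L^2)$, where $u_q=O(L^{1-\alpha})$ by \eqref{pointwise}. Letting $L\to\infty$ gives
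\begin{align}\label{average}
  \langle u_q\rangle_\ell(x_j)-\langle u_q\rangle_\ell(x_0)
  =\sum_iq_i\{G_\ell(x_i-x_j)-G_\ell(x_i-x_0)\}+O(\ell^{-\delta}).
\end{align}
This holds for all $\ell\ge1$ and all distinct sites.

\emph{Step 3: the single-site term.} For $\sigma\in\R$ put
\[
  m_\ell(\sigma)=u_{\sigma1_0}(0)-\langle u_{\sigma1_0}\rangle_\ell(0)+\sigma G_\ell(0).
\]
For $\ell'\ge\ell$, formula \eqref{weak} with $g=G_\ell-G_{\ell'}$ gives $m_\ell(\sigma)-m_{\ell'}(\sigma)=O(\ell^{-\delta})$, uniformly in $|\sigma|\le Q$. So $m_\ell$ converges at this rate to a continuous function $m$ on $\R$.

The weights $q$ and $q_j1_{x_j}$ differ only at distance at least $r$ from $x_j$. For $\ell\le cr$, Lemma~\ref{lem_source} and translation invariance therefore give
\[
  u_q(x_j)-\langle u_q\rangle_\ell(x_j)=m_\ell(q_j)-q_jG_\ell(0)+O\{(\ell/r)^\alpha\}.
\]
Take $\ell=\sqrt r$ and combine this with \eqref{average}. The terms containing $G_\ell(0)$ cancel, and
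\begin{align}\label{gradient}
  u_q(x_j)-u_q(x_0)=\partial_j\Psi(q)-\partial_0\Psi(q)+O(r^{-\delta}),
\end{align}
where
\[
  \Psi(q)=\sum_{i<j}q_iq_jG(x_i-x_j)+\sum_jM_0(q_j),\qquad M_0(\sigma)=\int_0^\sigma m(s)\,ds.
\]

\emph{Step 4: integration.} Let $\sum_jq_j=1$ and $q^s=(1-s)1_{x_0}+sq$. Differentiating $\log Z(q^s)$ and using \eqref{Klimit} and dominated convergence, we get
\begin{align}\label{integrate}
  K(q)=\int_0^1\sum_{j=1}^kq_j\{u_{q^s}(x_j)-u_{q^s}(x_0)\}\,ds.
\end{align}
By \eqref{gradient}, this equals $\Psi(q)-M_0(1)+O(r^{-\delta})$. The same argument along any other segment shows that the left-hand side of \eqref{gradient} is the derivative of $K$ with respect to $q_j$.

Finally, set
\[
  M(\sigma)=M_0(\sigma)-\sigma M_0(1)+\frac{c_0}4\,\sigma(1-\sigma),\qquad A=e^{c_0/\kappa}\,\bar a^{-1/2},
\]
with $c_0$ chosen so that $M(1/2)=0$. Then $M(0)=M(1)=0$ and $G(h)=\{c_0-\gamma(h)\}/2+O(1/\|h\|)$. Since $\sum_{i<j}q_iq_j=\frac12\sum_jq_j(1-q_j)$, we obtain \eqref{expansion}. Its differentiated form is \eqref{gradient}.
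\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_dens}]
The law of $\Delta$ is log-concave. By the Markov property for $D=\{x_1,\dots,x_k\}$, it has a positive density on $\R^k$. Hence it has a continuous, log-concave density $f$.

For $i\ne j$ we have $\gamma_{ij}=\kappa\log r+\kappa\log(1+\|x_i-x_j\|/r)+O(1)$, and the middle term is a variogram. For $v\in\R^k$ and $v_0=-\sum_{j\ge1}v_j$, it follows that
\begin{align}\label{eigen}
  v^\top\Sigma v=-\sum_{0\le i<j\le k}v_iv_j\gamma_{ij}\ge\Big(\frac\kappa2\log r-C\Big)\sum_{j=0}^kv_j^2.
\end{align}
Thus $\|\Sigma^{-1}\|\le C/\log r$ for large $r$.

With the convention $y_0=0$, define the tilted densities
\[
  f^q(y)=e^{q\cdot y-K(q)}f(y),\qquad f_\Lambda^q(y)=e^{q\cdot y-K_\Lambda(q)}f_\Lambda(y).
\]
Take any sequence of configurations with $r\to\infty$ and of points $y$ with $q=q(y)$ bounded. Then $f_\Lambda^q$ is the density of $\mathcal N(y,\Sigma)$. Let $\Delta^q$ have the density $f^q$. Fix $s\in\R^k$ and put $v=\Sigma^{-1/2}s$, which tends to zero by \eqref{eigen}. Theorem~\ref{thm_main} gives
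\[
  \log\E\exp\{s^\top\Sigma^{-1/2}(\Delta^q-y)\}
  =\frac{\|s\|^2}2+\sum_{j=0}^k\{M(q_j+v_j)-M(q_j)\}+O(r^{-\delta})\to\frac{\|s\|^2}2.
\]
So $\Sigma^{-1/2}(\Delta^q-y)$ converges to a standard normal vector, together with all its moments.

If log-concave densities converge in distribution to a continuous density, they converge uniformly \citep[Proposition~2]{cul2010}. Evaluating at the origin gives $f^q(y)/f_\Lambda^q(y)\to1$. Therefore
\[
  f(y)/f_\Lambda(y)=\exp\{K(q)-K_\Lambda(q)+o(1)\},
\]
which proves part one.

The choice $q=(1,0,\dots,0)$ gives the moments in part two. Under $f_\Lambda$, the vector $q(y)$ tends to $(1,0,\dots,0)$ in probability, by \eqref{eigen}. Since $M(0)=M(1)=0$, part one gives $f/f_\Lambda\to1$ in probability under $f_\Lambda$. Hence $\int(1-f/f_\Lambda)_+f_\Lambda\,dy\to0$, and this integral is the total variation distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_joint}]
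Here constants may also depend on $b$. By \eqref{palm},
\[
  \mu\{\ph(x_j)>z_j\text{ for all }j\}=\E\exp\big\{\min_{0\le j\le k}(\Delta_j-z_j)\big\}
  =e^{K(q^*)}\int g\,f^{q^*}dy,
\]
where $g(y)=\exp\{\min_j(y_j-z_j)-q^*\cdot y\}\le e^b$. The same formula holds for the H\"usler-Reiss model.

Let $y^*$ be the mean of $f_\Lambda^{q^*}$, so that $q(y^*)=q^*$. The derivative of $K_\Lambda$ at $q^*$ in the direction of the $j$-th vertex of the simplex is $y_j^*-q^*\cdot y^*$. It is nonnegative by minimality. So $g\ge c$ on the unit ball around $y^*$, and
\begin{align}\label{lower}
  \int g\,f_\Lambda^{q^*}dy\ge c\,(\det\Sigma)^{-1/2}\ge c\,(\log r)^{-k/2}.
\end{align}

Fix $0<\eps<1$, and let $S$ be the set on which all components of $\Sigma^{-1}(y-y^*)$ are at most $\eps$ in absolute value. Apply Chernoff's bound to each component, with the parameters $\pm c\eps\log r$. By \eqref{eigen}, this shifts $q^*$ by a bounded amount, so Theorem~\ref{thm_main} applies. It shows that the complement of $S$ has mass at most $Cr^{-c\eps^2}$ under both tilted densities. Since $K(q^*)-K_\Lambda(q^*)=O(1)$, its contribution is negligible in view of \eqref{lower}.

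On $S$, Theorem~\ref{thm_dens} gives $f/f_\Lambda=\exp\{\sum_jM(q_j^*)+O(\eps)+o(1)\}$. Letting $r\to\infty$ and then $\eps\to0$ proves the first claim. For $k=1$ we have $q^*=(1/2,1/2)$, and $M(1/2)=0$. The last equivalence is the usual expansion of the normal tail.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_strong}]
Take $\ell=1$ in \eqref{average}. We have $\langle u_q\rangle_1=u_q+O(1)$ and $G_1=-\gamma/2+O(1)$. So, for all distinct sites and bounded $q$,
\[
  u_q(x_j)-u_q(x_0)=-\frac12\sum_iq_i(\gamma_{ij}-\gamma_{i0})+O(1).
\]
The torus measure with potentials $V_i(\cdot/\eps)$ and weights $q$ is the law of $\eps\ph$ under $\P_{\eps q}$. By \eqref{Klimit}, the function \eqref{cgf} for $\xi^\eps$ is thus $K^\eps(q)=\lim_N\log\{Z(\eps q)/Z(\eps1_{x_0})\}$. Integrating as in \eqref{integrate} gives
\[
  K^\eps(q)=\eps^2K_\Lambda(q)+O(\eps),
\]
uniformly in all sites and in bounded $q$.

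Consider any sequence $\eps\to0$ of configurations. Pass to a subsequence along which every $\eps^2\gamma_{ij}$ converges in $[0,\infty]$. Since $\sqrt{\gamma}$ is a metric, finiteness of the limit is an equivalence relation on the indices. Within a class, the increments converge to Gaussian ones, together with all exponential moments. For $i$ and $j$ in different classes, the increments $Y^\eps$ of $\xi^\eps$ satisfy
\[
  \E\min\big(e^{Y^\eps(x_i)},e^{Y^\eps(x_j)}\big)\le\E e^{\{Y^\eps(x_i)+Y^\eps(x_j)\}/2}
  =\exp\{-\eps^2\gamma_{ij}/8+O(\eps)\}\to0.
\]
Hence the exponent function $\E\max_je^{Y^\eps(x_j)-z_j}$ converges to the sum, over the classes, of the limiting H\"usler-Reiss exponent functions. The same holds for $H_{\eps^2\Lambda}$. All these distribution functions have standard Gumbel margins, so the convergence is uniform in $z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_m3}]
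Fix $k$. For large $n$, choose sites $z_1,\dots,z_k$ with $|z_j|=3n$ and mutual distances at least $n/k$. Put $S=k^{-1}\sum_jY(z_j)$ and $D_n=B_{2n}\setminus B_n$. Apply Theorem~\ref{thm_main} with the weight $1-s$ at the origin, $t$ at $x\in D_n$, and $(s-t)/k$ at each $z_j$. All distances are of order $n$, so for fixed $s$ and $t$,
\[
  \log\E e^{sS+t\{Y(x)-S\}}=-\frac\kappa4\Big\{2s-s^2-t^2-\frac{(s-t)^2}k\Big\}\log n+O(1).
\]
For $0<s\le t$, H\"older's inequality gives
\[
  \E\max_{x\in D_n}e^{sY(x)}\le\big(\E e^{sS}\big)^{1-s/t}\Big[\sum_{x\in D_n}\E e^{sS+t\{Y(x)-S\}}\Big]^{s/t}.
\]
With $t=\sqrt{8/\kappa}$, the right-hand side is $O(n^\rho)$, where
\[
  \rho=s\sqrt{2\kappa}-\kappa s/2+\kappa s^2/4+O(1/k).
\]

If $\kappa>8$, then $\rho<0$ for small $s$ and large $k$. Summing over dyadic $n$ shows that $e^{Y(x)}\to0$ almost surely. A stationary max-stable field on $\Z^2$ whose spectral function tends to zero almost surely is a mixed moving maximum \citep{dom2017}.

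If $\kappa<8$, take $s=1$. Then $\rho=2-(\sqrt2-\sqrt\kappa/2)^2+O(1/k)$, which is less than $2$ for large $k$. Hence the extremal coefficient $\E\max_{x\in B_n}e^{Y(x)}$ of the box $B_n$ is $o(n^2)$. For a mixed moving maximum with shape $F$, this coefficient equals
\[
  \sum_y\E\max_{x\in B_n}e^{F(x-y)}\ge(2n+1)^2\max_x\E e^{F(x)}.
\]
So $\xi$ is not of this form.
\end{proof}

\end{document}
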